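# On the solution existence of essentially quasimonotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Kien, Yao and Yen proved that a pseudomonotone variational inequality in a reflexive Banach space, with an operator continuous on finite-dimensional subspaces, is solvable if and only if either of two coercivity conditions of Facchinei and Pang holds. We show that, for a demicontinuous operator, these conditions remain sufficient if every bounded, uniformly separated sequence contains a single pair of terms satisfying the quasimonotonicity inequality. They are also necessary if, in addition, the operator is pseudomonotone at infinity. The result follows from an existence theorem for multifunctions with convex weakly compact values. That theorem contains the theorem of Kien, Yao and Yen and the finite-dimensional theorem without monotonicity, and it covers quasimonotone and Brézis pseudomonotone operators that are continuous on finite-dimensional subspaces. We deduce a fixed point theorem in Hilbert spaces. We also characterize the upper semicontinuous operators whose bounded Tikhonov sequences, on all closed convex subsets of the domain, have norm convergent subsequences.

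**Keywords** Variational inequality · Generalized variational inequality · Pseudomonotone operator · Quasimonotone operator · Solution existence · Tikhonov regularization

## 1 Introduction

Let $K$ be a nonempty closed convex subset of a real reflexive Banach space $X$, and let $F:K\to X^*$. The variational inequality $\mathrm{VI}(K,F)$ asks for a point $x\in K$ with $\langle F(x),y-x\rangle\ge0$ for all $y\in K$. Existence theorems for this problem combine a coercivity condition with, in infinite dimensions, a hypothesis that compensates for the lack of compactness. This paper is concerned with the second ingredient. Our starting point is a pair of theorems about the following statements.

(a) For some $x^{\rm ref}\in K$, the set $\{x\in K:\langle F(x),x-x^{\rm ref}\rangle<0\}$ is bounded.

(b) For some bounded open set $\Omega\subset X$ and some $x^{\rm ref}\in K\cap\Omega$, one has $\langle F(x),x-x^{\rm ref}\rangle\ge0$ on $K\cap\partial\Omega$.

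(c) $\mathrm{VI}(K,F)$ has a solution.

**Theorem 1.1** (Facchinei and Pang [10, Prop. 2.2.3]) *If $X=\mathbb R^n$ and $F$ is continuous, then* (a) ⇒ (b) ⇒ (c).

**Theorem 1.2** (Kien, Yao and Yen [16, Theorem 3.1]) *If $F$ is pseudomonotone and continuous on finite-dimensional subspaces, then* (a), (b) *with $\Omega$ a ball, and* (c) *are equivalent.*

Neither theorem contains the other, and Theorem 1.1 is false in infinite-dimensional Hilbert spaces [16, Example 3.1].

The closest work on replacing pseudomonotonicity follows two lines. The first keeps an inequality for *every pair* of points. Aussel and Hadjisavvas [1] proved existence for quasimonotone operators. Coercivity conditions for generalized monotone operators were studied in [2, 9], and weak continuity assumptions in [11, 14].

The second line imposes a limit condition on *all weakly convergent sequences or nets* that satisfy certain test inequalities. It begins with Brézis [4]; see [15] for a continuation of [16] in this direction, and [18] for a comparison with Ky Fan hemicontinuity. A weaker limit condition, due to Brézis, Nirenberg and Stampacchia [5], was developed for multifunctions by Inoan and Kolumbán [13] under the name C-pseudomonotonicity. It covers the pseudomonotonicity of Brézis and, under hemicontinuity, that of Karamardian.

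Our aim is to show that both kinds of hypothesis ask for more than is needed. The limit condition has to be checked only along sequences on which quasimonotonicity fails for *all* pairs of terms. In particular, for a demicontinuous $F$, the implications (a) ⇒ (b) ⇒ (c) hold as soon as every bounded sequence $(x_n)$ in $K$ with $\inf_{m\ne n}\|x_m-x_n\|>0$ has *one* pair of indices $m\neq n$ with

$$\min\{\langle F(x_n),x_m-x_n\rangle,\ \langle F(x_m),x_n-x_m\rangle\}\le0. \tag{1.1}$$

Quasimonotonicity requires (1.1) for all pairs of points, whereas the new hypothesis is void in finite dimensions. It holds for operators that lie outside both of the lines described above, even after multiplication by a positive function (Example 3.1). The implication (c) ⇒ (a), which is the elementary one, needs pseudomonotonicity only at infinity.

Section 2 proves the general theorem, which contains Theorems 1.1 and 1.2. Section 3 treats operators satisfying a condition of type (1.1), and gives a fixed point theorem and several examples. Section 4 returns to Tikhonov regularization, which motivated [16].

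We now fix the notation. Throughout, $X$ and $K$ are as above, $\rightharpoonup$ denotes weak convergence, and, unless stated otherwise, $\Phi:K\rightrightarrows X^*$ has nonempty convex weakly compact values. The problem $\mathrm{GVI}(K,\Phi)$ asks for $x\in K$ and $x^*\in\Phi(x)$ with $\langle x^*,y-x\rangle\ge0$ for all $y\in K$. The set of such $x$ is $\mathrm{SOL}(K,\Phi)$. Put

$$\varphi(x,y)=\max_{x^*\in\Phi(x)}\langle x^*,y-x\rangle .$$

The function $\varphi(x,\cdot)$ is convex and continuous, and $\varphi(x,x)=0$. By the minimax theorem [17],

$$\inf_{y\in D}\varphi(x,y)=\max_{x^*\in\Phi(x)}\ \inf_{y\in D}\langle x^*,y-x\rangle \tag{1.2}$$

for each nonempty convex $D\subset K$. Hence $x\in\mathrm{SOL}(K,\Phi)$ if and only if $\varphi(x,y)\ge0$ for all $y\in K$.

The operator $\Phi$ is *pseudomonotone* if $\langle x^*,y-x\rangle\ge0$ implies $\langle y^*,y-x\rangle\ge0$ for all $(x,x^*),(y,y^*)$ in its graph. It is *quasimonotone* if this conclusion follows from $\langle x^*,y-x\rangle>0$. We call it *pseudomonotone at infinity* if, for each $(x,x^*)$ in its graph, the set

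$$\{y\in K:\ \langle x^*,y-x\rangle\ge0,\ \varphi(y,x)>0\} \tag{1.3}$$

is bounded. Pseudomonotonicity means that all the sets (1.3) are empty.

Upper semicontinuity (u.s.c.) refers to the norm topology of $K$ and the weak topology of $X^*$. For single-valued maps it is demicontinuity. If $\Phi$ is u.s.c., then so is each function $\varphi(\cdot,y)$. Indeed, if $w_k\to x$, then $\Phi(\{x,w_1,w_2,\dots\})$ is weakly compact, hence bounded, and for $\gamma>\varphi(x,y)$ the sets $\Phi(w_k)$ eventually lie in $\{\xi:\langle\xi,y-x\rangle<\gamma\}$. The same argument applies on $K\cap L$ if $L$ is a finite-dimensional subspace and the restriction of $\Phi$ to $K\cap L$ is u.s.c.

A sequence $(x_n)$ is *separated* if $\inf_{m\ne n}\|x_m-x_n\|>0$. A sequence in $X$ with no norm convergent subsequence has a separated subsequence. Finally, we call a sequence $(x_n,x_n^*)$ in the graph of $\Phi$ *discordant* if

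$$\inf_{m\ne n}\langle x_n^*,x_m-x_n\rangle>0\qquad\text{for every }n. \tag{1.4}$$

Any two terms of a discordant sequence violate quasimonotonicity, and its subsequences are discordant.

## 2 GVIs in reflexive Banach spaces

We use the following two conditions.

**(C)** If $x,y\in K$ and $\varphi(x,y)<0$, then there is a point $z$ of the segment $(x,y]$ such that, for every finite-dimensional subspace $L\ni x$, one has $\varphi(w,z)<0$ for all $w\in K\cap L$ sufficiently near $x$.

**(D)** If $(x_n,x_n^*)$ is discordant, $x_n\rightharpoonup x$, $y\in K$, and $\langle x_n^*,z-x_n\rangle>0$ for all $n$ and all $z\in[x,y]$, then $\varphi(x,y)\ge0$.

Condition (C) is a transfer continuity condition in the spirit of Tian [20]. If the word "discordant" is deleted from (D) and $>$ is replaced by $\ge$, one obtains the sequential form of the limit condition of [5, 13]. That condition therefore implies (D).

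**Theorem 2.1** *Let $\Phi$ satisfy* (C) *and* (D). *Consider the following statements:*

(a) *For some $x^{\rm ref}\in K$, the set*
$$L_<(\Phi,x^{\rm ref})=\Big\{x\in K:\inf_{x^*\in\Phi(x)}\langle x^*,x-x^{\rm ref}\rangle<0\Big\}$$
*is bounded.*

(b) *For some bounded open set $\Omega\subset X$ and some $x^{\rm ref}\in K\cap\Omega$,*
$$\inf_{x^*\in\Phi(x)}\langle x^*,x-x^{\rm ref}\rangle\ge0\qquad\forall x\in K\cap\partial\Omega .$$

(c) $\mathrm{GVI}(K,\Phi)$ *has a solution.*

*Then* (a) ⇒ (b) ⇒ (c). *If $\Phi$ is also pseudomonotone at infinity, the three statements are equivalent. Moreover, if the set $L_\le(\Phi,x^{\rm ref})$, defined with $\le$ in place of $<$, is bounded for some $x^{\rm ref}\in K$, then $\mathrm{SOL}(K,\Phi)$ is nonempty and bounded.*

The proof rests on two lemmas, neither of which involves monotonicity. The usual Galerkin method gives points satisfying finitely many test inequalities in the non-strict sense. The first lemma shows that, when there is no solution, all these inequalities can be made strict. Its last step is the partition of unity argument of the Fan–Browder theorem [7].

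**Lemma 2.1** *Assume* (C) *and* (b), *and suppose that $\mathrm{SOL}(K,\Phi)\cap\overline\Omega=\emptyset$. Then for every finite set $E\subset K$ there are $w\in K\cap\Omega$ and $w^*\in\Phi(w)$ such that*
$$\langle w^*,e-w\rangle>0\qquad\forall e\in E .$$

*Proof* Write $u=x^{\rm ref}$ and $D=\operatorname{conv}(E\cup\{u\})$. Statement (b) says that $\varphi(w,u)\le0$ on $K\cap\partial\Omega$. It suffices to find $w\in K\cap\Omega$ with $\varphi(w,e)>0$ for all $e\in D$. The minimum of $\varphi(w,\cdot)$ on the compact set $D$ is then positive, and (1.2) supplies $w^*$. Suppose, to the contrary, that

$$\text{for each }w\in K\cap\Omega\text{ there is }e(w)\in D\text{ with }\varphi(w,e(w))\le0. \tag{2.1}$$

*Step 1: choice of a polytope.* No point $x$ of the compact set $D\cap\overline\Omega$ is a solution. By (C), each such $x$ has a point $z\in K$ with $\varphi(\cdot,z)<0$ on a neighborhood of $x$ in $D$. Hence there are $z_1,\dots,z_k\in K$ with $\min_i\varphi(x,z_i)<0$ for all $x\in D\cap\overline\Omega$. Put

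$$P=\operatorname{conv}(D\cup\{z_1,\dots,z_k\}),\qquad N=\{w\in P:\varphi(w,y)<0\text{ for some }y\in P\}.$$

By (C) and the convexity of $P$, the set $N$ is open in $P$. It contains $D\cap\overline\Omega$, so the compact set $(P\cap\overline\Omega)\setminus N$ does not meet $D$. Let $d=\operatorname{dist}(\cdot,D)$. There is $\delta>0$ such that

$$A_1:=\{w\in P\cap\overline\Omega:\ d(w)\le\delta\}\subset N .$$

Put $A_2=\{w\in P:d(w)\ge\delta\}$ and $A_3=P\setminus\Omega$. The closed sets $A_1,A_2,A_3$ cover $P$. For $w,y\in P$ define

$$g_1(w,y)=\varphi(w,y),\qquad g_2(w,y)=d(y)-d(w),\qquad g_3(w,y)=\|y-u\|-\|w-u\|.$$

Each $g_i(w,\cdot)$ is convex and continuous, and $g_i(w,w)=0$. Let $I(w)=\{i:w\in A_i\}$.

*Step 2: for each $w\in P$ there is $y\in P$ with $g_i(w,y)<0$ for all $i\in I(w)$.* Put $v=u$ if $w\notin\Omega$, and $v=e(w)$ if $w\in\Omega$. Then $v\in D$, and:

- if $2\in I(w)$, then $g_2(w,v)=-d(w)<0$;
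- if $3\in I(w)$, then $v=u\neq w$, so $g_3(w,v)<0$;
- if $1\in I(w)$, then $g_1(w,v)\le0$, by (2.1) when $w\in\Omega$ and by (b) when $w\in\partial\Omega$.

If $1\notin I(w)$, take $y=v$. If $1\in I(w)$, then $w\in N$, so $\varphi(w,y')<0$ for some $y'\in P$. Take $y=(1-t)v+ty'$ with a small $t>0$. Convexity gives $g_1(w,y)<0$, and continuity preserves the other strict inequalities.

*Step 3: a fixed point.* Let $w$ and $y$ be as in Step 2. If $1\in I(w)$, let $z_w\in(w,y]$ be given by (C); otherwise let $z_w=y$. Since $g_i(w,\cdot)$ is convex and vanishes at $w$, we have $g_i(w,z_w)<0$ for all $i\in I(w)$.

These inequalities persist when the first argument varies near $w$ in $P$. This follows from (C) for $i=1$ and from continuity for $i=2,3$. Also, $I(w')\subset I(w)$ for $w'$ near $w$, because the sets $A_i$ are closed. Thus $w$ has an open neighborhood $U_w$ in $P$ such that

$$g_i(w',z_w)<0\qquad\forall w'\in U_w,\ \forall i\in I(w'). \tag{2.2}$$

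Let $\psi_1,\dots,\psi_r$ be a continuous partition of unity on $P$ subordinate to a finite subcover $U_{w_1},\dots,U_{w_r}$. By Brouwer's theorem there is $\bar w\in P$ with $\bar w=\sum_j\psi_j(\bar w)z_{w_j}$. For $i\in I(\bar w)$, convexity and (2.2) give

$$0=g_i(\bar w,\bar w)\le\sum_j\psi_j(\bar w)\,g_i(\bar w,z_{w_j})<0,$$

a contradiction. □

Strict inequalities define weakly open half-spaces. We can therefore require each new point to satisfy the inequalities of all its predecessors.

**Lemma 2.2** *Under the assumptions of Lemma 2.1, there is $x\in K$ with the following property. For every $y\in K$ there is a discordant sequence $(x_n,x_n^*)$ such that $x_n\in\Omega$, $x_n\rightharpoonup x$, and*
$$\langle x_n^*,z-x_n\rangle>0\qquad\forall n,\ \forall z\in[x,y].$$

*Proof* For each finite $E\subset K$ let $(w_E,w_E^*)$ be given by Lemma 2.1, and direct the finite sets by inclusion. The bounded net $(w_E)$ has a weak cluster point $x\in K$. Fix $y\in K$. We construct the sequence inductively, using the device of Whitley [21] to secure weak convergence.

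Suppose that $(x_m,x_m^*)$, $m<n$, have been chosen with $c_m:=\langle x_m^*,x-x_m\rangle>0$. Choose a finite subset $\Gamma_n$ of the unit ball of $X^*$, containing $\Gamma_{n-1}$ (where $\Gamma_0=\emptyset$), such that

$$\|v\|\le2\max_{f\in\Gamma_n}|\langle f,v\rangle|\qquad\forall v\in\operatorname{span}\{x,x_1,\dots,x_{n-1}\}.$$

The set

$$V_n=\Big\{w:\ |\langle f,w-x\rangle|<\tfrac1n\ \ (f\in\Gamma_n),\quad \langle x_m^*,w-x_m\rangle>\tfrac{c_m}2\ \ (m<n)\Big\}$$

is a weak neighborhood of $x$. Hence $w_E\in V_n$ for some finite set $E\supset\{x,y,x_1,\dots,x_{n-1}\}$. Put $(x_n,x_n^*)=(w_E,w_E^*)$. Then

$$\langle x_n^*,e-x_n\rangle>0\qquad\text{for }e\in\{x,y,x_1,\dots,x_{n-1}\}. \tag{2.3}$$

In particular $c_n>0$, and the induction continues.

By (2.3), $\langle x_n^*,z-x_n\rangle>0$ on $[x,y]$. For fixed $n$, the numbers $\langle x_n^*,x_m-x_n\rangle$ are positive for the finitely many $m<n$, by (2.3). They exceed $c_n/2$ for $m>n$, since $x_m\in V_m$. Thus the sequence is discordant.

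Let $Y$ be the closed linear span of $x,x_1,x_2,\dots$, and let $\Gamma=\bigcup_n\Gamma_n$. By continuity, $\|v\|\le2\sup_{f\in\Gamma}|\langle f,v\rangle|$ on $Y$. Any weak cluster point $x'$ of $(x_n)$ belongs to $Y$ and satisfies $\langle f,x'-x\rangle=0$ for all $f\in\Gamma$. Hence $x'=x$. Since $(x_n)$ lies in a weakly compact set, $x_n\rightharpoonup x$. □

*Proof of Theorem 2.1* If (a) holds, then (b) holds for any open ball $\Omega$ containing $L_<(\Phi,x^{\rm ref})\cup\{x^{\rm ref}\}$.

Assume (b). If $\overline\Omega$ contains a solution, we are done. Otherwise let $x$ be given by Lemma 2.2. Condition (D) yields $\varphi(x,y)\ge0$ for every $y\in K$, so $x$ is a solution. This proves (c).

Assume (c), and let $x^*\in\Phi(x)$ satisfy $\langle x^*,y-x\rangle\ge0$ for all $y\in K$. Then $L_<(\Phi,x)$ is the set (1.3). So (a) holds if $\Phi$ is pseudomonotone at infinity.

The last assertion follows from (a) ⇒ (c), since both $L_<(\Phi,x^{\rm ref})$ and $\mathrm{SOL}(K,\Phi)$ are contained in $L_\le(\Phi,x^{\rm ref})$. □

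To compare Theorem 2.1 with earlier results, we recall two notions. The operator $\Phi$ is *upper sign-continuous* [11] if $\varphi(x,y)\ge0$ whenever $\langle z^*,y-x\rangle\ge0$ for all $z\in(x,y)$ and $z^*\in\Phi(z)$. It is *Brézis pseudomonotone* if, whenever $x_n\rightharpoonup x$, $x_n^*\in\Phi(x_n)$ and $\limsup\langle x_n^*,x_n-x\rangle\le0$, for each $y\in K$ there is $x^*\in\Phi(x)$ with $\langle x^*,x-y\rangle\le\liminf\langle x_n^*,x_n-y\rangle$.

**Proposition 2.1** *Condition* (C) *holds if*

(i) *$\Phi$ is u.s.c. on finite-dimensional subspaces, or*

(ii) *$\Phi$ is pseudomonotone and upper sign-continuous.*

*Condition* (D) *holds if*

(iii) *$\Phi$ is quasimonotone, or*

(iv) *$\Phi$ is Brézis pseudomonotone.*

*Proof* In case (i), take $z=y$.

In case (ii), the inequality $\varphi(x,y)<0$ gives $z\in(x,y)$ and $z^*\in\Phi(z)$ with $\langle z^*,x-z\rangle>0$. For $w\in K$ near $x$ we still have $\langle z^*,w-z\rangle>0$. Pseudomonotonicity then forces $\langle w^*,z-w\rangle<0$ for all $w^*\in\Phi(w)$, that is, $\varphi(w,z)<0$.

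In case (iii), there is no discordant sequence.

In case (iv), the hypotheses of (D) give $\langle x_n^*,x_n-x\rangle<0$ and $\langle x_n^*,x_n-y\rangle<0$. Hence $\langle x^*,x-y\rangle\le0$ for some $x^*\in\Phi(x)$. □

**Remark 2.1** Cases (i) and (iii) give Theorem 1.2, now with an arbitrary bounded open set $\Omega$. The set-valued version [16, Theorem 3.2] also follows. If $\Phi$ is pseudomonotone and lower semicontinuous, with arbitrary nonempty values, the argument for (ii) shows that every selection of $\Phi$ satisfies (C). So (b) ⇒ (c) follows by applying Theorem 2.1 to a selection, and the other implications are proved as above.

For quasimonotone operators, Aussel and Hadjisavvas [1] need only upper sign-continuity. We do not claim to recover their theorem under that weaker continuity assumption.

**Remark 2.2** Reflexivity was used in Theorem 2.1 only to make the intersections of $K$ with closed balls weakly compact. The theorem holds in any Banach space for sets $K$ with this property and operators with nonempty convex weak* compact values.

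## 3 Essentially quasimonotone VIs and GVIs

We say that $\Phi$ is *essentially quasimonotone* if there is no discordant sequence $(x_n,x_n^*)$ for which $(x_n)$ is bounded and separated. For a single-valued operator, it is enough that every bounded separated sequence contain one pair satisfying (1.1).

**Theorem 3.1** *Let $\Phi$ be u.s.c. and essentially quasimonotone. Then the statements of Theorem 2.1 satisfy* (a) ⇒ (b) ⇒ (c). *They are equivalent if $\Phi$ is also pseudomonotone at infinity.*

*Proof* Condition (C) holds by Proposition 2.1(i). Let $(x_n,x_n^*)$, $x$ and $y$ be as in (D). The sequence $(x_n)$ is bounded and has no separated subsequence. So it has a norm convergent subsequence, whose limit must be $x$. Since $\varphi(x_n,y)>0$ and $\varphi(\cdot,y)$ is u.s.c., we obtain $\varphi(x,y)\ge0$. Thus (D) holds, and Theorem 2.1 applies. □

In finite dimensions every operator is essentially quasimonotone, so Theorem 3.1 contains Theorem 1.1. The problem with $K=[0,\infty)$ and $F(x)=-x$ from [16, Example 2.1] shows that pseudomonotonicity at infinity cannot be omitted from the last assertion.

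**Corollary 3.1** *Let $K$ be a nonempty bounded closed convex subset of a Hilbert space, and let $T:K\to K$ be continuous. If every separated sequence $(x_n)$ in $K$ has two indices $m\ne n$ with*
$$\|Tx_m-Tx_n\|\le\|x_m-x_n\|,$$
*then $T$ has a fixed point.*

*Proof* Put $F=I-T$. For such a pair, the sum of the two numbers in (1.1) is
$$\langle Tx_m-Tx_n,x_m-x_n\rangle-\|x_m-x_n\|^2\le0 .$$
Hence $F$ is essentially quasimonotone. As $K$ is bounded, (a) holds, and $\mathrm{VI}(K,F)$ has a solution $x$. Testing with $y=Tx$ gives $-\|x-Tx\|^2\ge0$. □

Thus a continuous self-map of such a set with no fixed point strictly increases all distances on some infinite separated subset. The corollary contains both Browder's theorem for nonexpansive maps [6] and Schauder's theorem in Hilbert spaces.

We next show how to build essentially quasimonotone operators. Recall that $S:K\to X^*$ is *bounded* if it maps bounded sets to bounded sets. It is *of class* $(S_+)$ if $x_n\rightharpoonup x$ and $\limsup\langle S(x_n),x_n-x\rangle\le0$ imply $x_n\to x$.

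**Lemma 3.1** *Let $S$ be bounded and of class $(S_+)$. Every bounded separated sequence in $K$ has a subsequence $(x_n)$ such that, for some $\eta>0$,*
$$\langle S(x_n),x_m-x_n\rangle\le-\eta\qquad\forall m\ne n .$$

*Proof* Pass to a subsequence with $x_n\rightharpoonup x$, $S(x_n)\rightharpoonup g$ and $\langle S(x_n),x_n-x\rangle\to4\eta$, where $\eta\in\mathbb R$. Since the sequence is separated, the $(S_+)$ property gives $\eta>0$. Discarding finitely many terms, we may assume that
$$\langle S(x_n),x_n-x\rangle\ge3\eta\quad\text{and}\quad\langle g,x_n-x\rangle\le\eta\qquad\forall n .$$
For fixed $m$, as $n\to\infty$,
$$\langle S(x_n),x_m-x\rangle\to\langle g,x_m-x\rangle\le\eta,\qquad\langle S(x_m),x_n-x\rangle\to0 .$$
We can therefore choose inductively a subsequence on which $\langle S(x_n),x_m-x\rangle\le2\eta$ for all $m\ne n$. Subtracting $\langle S(x_n),x_n-x\rangle\ge3\eta$ gives the assertion. □

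**Proposition 3.1** (i) *Let $\Phi$ be essentially quasimonotone, let $S_1,\dots,S_p$ be bounded and of class $(S_+)$, and let $\alpha,\beta_1,\dots,\beta_p:K\to[0,\infty)$ be arbitrary functions. Then*
$$x\mapsto\alpha(x)\Phi(x)+\sum_{j=1}^p\beta_j(x)S_j(x)$$
*is essentially quasimonotone.*

(ii) *If $K$ is a finite union of sets on each of which $\Phi$ is essentially quasimonotone, then $\Phi$ is essentially quasimonotone on $K$.*

*Proof* (i) Suppose that the new operator has a discordant sequence with $(x_n)$ bounded and separated. Write its second components as $\alpha(x_n)x_n^*+\sum_j\beta_j(x_n)S_j(x_n)$ with $x_n^*\in\Phi(x_n)$. After $p$ applications of Lemma 3.1, we may assume that $\langle S_j(x_n),x_m-x_n\rangle<0$ for all $j$ and all $m\ne n$. Then
$$\inf_{m\ne n}\alpha(x_n)\langle x_n^*,x_m-x_n\rangle>0\qquad\forall n .$$
So $\alpha(x_n)>0$ and $(x_n,x_n^*)$ is discordant for $\Phi$, a contradiction.

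(ii) Every sequence has a subsequence lying in one of the sets. □

The coefficients in (i) may vanish and need not be weakly continuous. The next example uses this freedom to produce an operator outside the earlier classes.

**Example 3.1** Let $X=\ell^2$, with unit vectors $e_n$. Write $x=x^1e_1+x'$ with $x'\perp e_1$, and let $\pi$ be the metric projection onto the closed unit ball. Define

$$F(x)=e_1+(x'-\pi x')+\max\{1-\|x\|,0\}\,(x+e_2).$$

The map $x\mapsto e_1+x'-\pi x'$ is monotone, and $x\mapsto x+e_2$ is bounded and of class $(S_+)$. So $F$ is continuous and, by Proposition 3.1, essentially quasimonotone.

It is also pseudomonotone at infinity. Fix $x$, and note that $\langle F(x),e_1\rangle\ge3/4$. Let $\|y\|\ge1$, $\langle F(x),y-x\rangle\ge0$ and $\langle F(y),y-x\rangle<0$. With a constant $c$ depending only on $x$, the last two inequalities give, respectively,
$$y^1\ge-c(1+\|y'\|),\qquad y^1+\|y'\|^2\le c(1+\|y'\|).$$
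These bound $y$. Consequently, (a), (b) and (c) are equivalent for $\mathrm{VI}(K,F)$ on every nonempty closed convex $K\subset\ell^2$. They hold when $K$ is bounded, and fail when $K=\ell^2$ because $F$ has no zero.

Now let $K$ contain the ball of radius $2$ about the origin. We have $F(0)=e_1+e_2$. For $y=e_2-\frac12e_1$ we have $F(y)=e_1$, and
$$\langle F(0),y\rangle=\langle F(y),-y\rangle=\tfrac12 .$$
Thus $F$ is not quasimonotone on $K$. For $x_n=e_n-\frac1ne_1$, $n\ge3$, we have $x_n\rightharpoonup0$, $F(x_n)=e_1$, and
$$\langle F(x_n),z-x_n\rangle=\tfrac1n>0\quad\forall z\in[0,-e_2],\qquad\text{while}\quad\langle F(0),-e_2\rangle=-1 .$$
Thus $F$ fails the limit condition of [5, 13], and it is not Brézis pseudomonotone. Both failures depend only on signs, so they persist when $F$ is multiplied by any positive function.

The following example shows that (1.1) cannot be relaxed by an arbitrarily small error.

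**Example 3.2** Let $K$ be the closed unit ball of $\ell^2$, let $A$ be the bounded linear operator with $Ae_n=e_n/n$, and let $b=\sum_ne_n/n$. Put
$$F(x)=Ax+(1-\|x\|)\,b .$$
If $\|x\|=1$, then $\langle F(x),0-x\rangle<0$. If $\|x\|<1$, then $F(x)=0$ would force all coordinates of $x$ to equal $\|x\|-1\neq0$, which is impossible. So $\mathrm{VI}(K,F)$ has no solution, although $F$ is Lipschitz continuous and (a) holds.

The set $F(K)$ is relatively compact. Hence every sequence in $K$ has a subsequence along which $x_n$ converges weakly and $F(x_n)$ converges in norm. Along it, both numbers in (1.1) tend to $0$ as $m,n\to\infty$. Since $A$ and the constant map $b$ are monotone, the example also shows that "of class $(S_+)$" cannot be replaced by "monotone" in Proposition 3.1(i).

In Theorem 3.1, unlike in Theorem 1.2, continuity on finite-dimensional subspaces is not enough.

**Example 3.3** In $\ell^2$ put $a_0=0$ and $a_{\pm n}=\pm e_n/n$. The closed convex hull $K$ of these points is compact, so every operator on $K$ is essentially quasimonotone. Choose a discontinuous linear functional $\lambda$ with $\lambda(a_j)=j$ for $j\in\mathbb Z$. Let $\gamma:\mathbb R\to K$ be the piecewise affine curve with $\gamma(j)=a_j$, so that $\lambda(\gamma(t))=t$.

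The map $Tx=\gamma(\lambda(x)+1)$ sends $K$ into $K$ and is continuous on finite-dimensional subspaces. It has no fixed point, because $\lambda(Tx)=\lambda(x)+1$. Testing with $y=Tx$ shows that $\mathrm{VI}(K,I-T)$ has no solution.

## 4 Tikhonov regularization

Tikhonov regularization has been studied for pseudomonotone operators in [19], for multifunctions in [12], and for Brézis pseudomonotone operators in [3]. We show that, among u.s.c. operators, essential quasimonotonicity is exactly the condition under which bounded regularized solutions have norm convergent subsequences on every feasible subset.

Give $X$ an equivalent norm for which $X$ and $X^*$ are locally uniformly convex; this does not affect any of the hypotheses above. The duality map $J$, defined by $\langle Jx,x\rangle=\|x\|^2=\|Jx\|^2$, is then single-valued, continuous, bounded and of class $(S_+)$; see [8]. In a Hilbert space one may take $J=I$. For $u\in K$ and $\varepsilon>0$ put
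$$\Phi_{\varepsilon,u}(x)=\Phi(x)+\varepsilon J(x-u).$$
A *Tikhonov sequence* on a closed convex set $C\subset K$, with center $u\in C$, is a sequence $x_k\in\mathrm{SOL}(C,\Phi_{\varepsilon_k,u})$ with $\varepsilon_k>0$ and $\varepsilon_k\to0$.

**Theorem 4.1** *Let $\Phi$ be u.s.c. The following statements are equivalent:*

(i) *$\Phi$ is essentially quasimonotone.*

(ii) *On every nonempty closed convex set $C\subset K$, every bounded Tikhonov sequence has a norm convergent subsequence.*

*The limit of any such subsequence solves $\mathrm{GVI}(C,\Phi)$.*

*Proof* Let $(x_k)$ be a bounded Tikhonov sequence on $C$, and write $S=J(\cdot-u)$. There are $x_k^*\in\Phi(x_k)$ with

$$\langle x_k^*,y-x_k\rangle\ge-\varepsilon_k\langle S(x_k),y-x_k\rangle\qquad\forall y\in C. \tag{4.1}$$

For fixed $y$ the right-hand side tends to $0$. The upper semicontinuity of $\varphi(\cdot,y)$ therefore gives the last assertion.

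If $(x_k)$ has no norm convergent subsequence, pass to a separated subsequence and apply Lemma 3.1. By (4.1),
$$\langle x_k^*,x_m-x_k\rangle\ge\varepsilon_k\eta\qquad\forall m\ne k .$$
This subsequence is discordant, so (i) fails. Hence (i) implies (ii).

Conversely, let $(x_k,x_k^*)$ be discordant with $(x_k)$ bounded and separated, and let $c_k>0$ be the infimum in (1.4) for the index $k$. Let $C$ be the closed convex hull of the points $x_k$, and let $u\in C$. Choose positive $\varepsilon_k\to0$ with $\varepsilon_k(\operatorname{diam}C)^2\le c_k$. Then
$$\langle x_k^*+\varepsilon_kJ(x_k-u),\,y-x_k\rangle\ge0$$
for $y=x_m$, $m\in\mathbb N$, and hence for all $y\in C$. So $(x_k)$ is a bounded Tikhonov sequence with no norm convergent subsequence, and (ii) fails. □

The last theorem gives a necessary and sufficient condition for solvability that requires no pseudomonotonicity at infinity.

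**Theorem 4.2** *Let $\Phi$ be u.s.c. and essentially quasimonotone.*

(i) *$\mathrm{GVI}(K,\Phi)$ has a solution if and only if there is a bounded Tikhonov sequence on $K$ with some center $u\in K$.*

(ii) *If statement* (a) *of Theorem 2.1 holds, then $\mathrm{SOL}(K,\Phi_{\varepsilon,u})\ne\emptyset$ for all $u\in K$ and $\varepsilon>0$, and every Tikhonov sequence on $K$ has a subsequence converging in norm to a solution of $\mathrm{GVI}(K,\Phi)$.*

*Proof* (i) If $u$ is a solution, the constant sequence $x_k=u$ is a Tikhonov sequence with center $u$. The converse follows from Theorem 4.1.

(ii) Let $B$ be the union of $L_<(\Phi,x^{\rm ref})$ and the closed ball with center $u$ and radius $\|x^{\rm ref}-u\|$. For $x\in K\setminus B$ and $x^*\in\Phi(x)$,
$$\langle x^*+\varepsilon J(x-u),\,x-x^{\rm ref}\rangle\ge\varepsilon\|x-u\|\big(\|x-u\|-\|x^{\rm ref}-u\|\big)>0 .$$
Hence $L_<(\Phi_{\varepsilon,u},x^{\rm ref})$ and $\mathrm{SOL}(K,\Phi_{\varepsilon,u})$ lie in the bounded set $B$, which does not depend on $\varepsilon$. The operator $\Phi_{\varepsilon,u}$ is u.s.c., and it is essentially quasimonotone by Proposition 3.1. Theorem 3.1 shows that its solution set is nonempty, and Theorem 4.1 gives the convergence. □

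## References

1. Aussel, D., Hadjisavvas, N.: On quasimonotone variational inequalities. J. Optim. Theory Appl. **121**, 445–450 (2004)
2. Bianchi, M., Hadjisavvas, N., Schaible, S.: Minimal coercivity conditions and exceptional families of elements in quasimonotone variational inequalities. J. Optim. Theory Appl. **122**, 1–17 (2004)
3. Bianchi, M., Kassay, G., Pini, R.: Regularization of Brézis pseudomonotone variational inequalities. Set-Valued Var. Anal. **29**, 175–190 (2021)
4. Brézis, H.: Équations et inéquations non linéaires dans les espaces vectoriels en dualité. Ann. Inst. Fourier **18**, 115–175 (1968)
5. Brézis, H., Nirenberg, L., Stampacchia, G.: A remark on Ky Fan's minimax principle. Boll. Un. Mat. Ital. (4) **6**, 293–300 (1972)
6. Browder, F.E.: Fixed-point theorems for noncompact mappings in Hilbert space. Proc. Natl. Acad. Sci. USA **53**, 1272–1276 (1965)
7. Browder, F.E.: The fixed point theory of multi-valued mappings in topological vector spaces. Math. Ann. **177**, 283–301 (1968)
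8. Browder, F.E.: Fixed point theory and nonlinear problems. Bull. Amer. Math. Soc. **9**, 1–39 (1983)
9. Daniilidis, A., Hadjisavvas, N.: Coercivity conditions and variational inequalities. Math. Program. **86**, 433–438 (1999)
10. Facchinei, F., Pang, J.-S.: Finite-Dimensional Variational Inequalities and Complementarity Problems, vols. I, II. Springer, New York (2003)
11. Hadjisavvas, N.: Continuity and maximality properties of pseudomonotone operators. J. Convex Anal. **10**, 465–475 (2003)
12. He, Y.: The Tikhonov regularization method for set-valued variational inequalities. Abstr. Appl. Anal. **2012**, Article ID 172061 (2012)
13. Inoan, D., Kolumbán, J.: On pseudomonotone set-valued mappings. Nonlinear Anal. **68**, 47–53 (2008)
14. Kien, B.T., Lee, G.M.: An existence theorem for generalized variational inequalities with discontinuous and pseudomonotone operators. Nonlinear Anal. **74**, 1495–1500 (2011)
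15. Kien, B.T., Wong, M.M., Wong, N.C., Yao, J.-C.: Solution existence of variational inequalities with pseudomonotone operators in the sense of Brézis. J. Optim. Theory Appl. **140**, 249–263 (2009)
16. Kien, B.T., Yao, J.-C., Yen, N.D.: On the solution existence of pseudomonotone variational inequalities. J. Glob. Optim. **41**, 135–145 (2008)
17. Sion, M.: On general minimax theorems. Pacific J. Math. **8**, 171–176 (1958)
18. Steck, D.: Brezis pseudomonotonicity is strictly weaker than Ky–Fan hemicontinuity. arXiv:1810.03995 (2018)
19. Tam, N.N., Yao, J.-C., Yen, N.D.: Solution methods for pseudomonotone variational inequalities. J. Optim. Theory Appl. **138**, 253–273 (2008)
20. Tian, G.: Generalizations of the FKKM theorem and the Ky Fan minimax inequality, with applications to maximal elements, price equilibrium, and complementarity. J. Math. Anal. Appl. **170**, 457–471 (1992)
21. Whitley, R.: An elementary proof of the Eberlein–Šmulian theorem. Math. Ann. **172**, 116–118 (1967)
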